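# How Many Growth Determinants Can a Panel Select? Limits of the Integrated Approach under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Gao and Peng (2019) combine variable selection, varying coefficients and a factor error structure in one panel model. We determine how many regressors this combination can support. We assume mutually independent Gaussian regressors with known cross-sectional covariances (the same for all but one regressor), independent periods, an exogenous index, $N\le T$, and a smoothness exponent $\mu\ge2$. For every such design we find the minimax error for an average effect, and the frontier of consistent selection for fixed signal size, up to logarithmic factors. Both depend on one explicit effective number of countries. In a design with regional shocks, about $NT$ variables can be handled if either the error factors or the heterogeneity is absent. With both present, the limit is $TN^{(\mu+1)/(\mu+2)}$ for an idiosyncratic index and $TN^{\mu/(\mu+1)}$ for a common one. No sample eigenvalue condition is imposed.

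## 1 Introduction

Growth regressions must choose among many candidate determinants (Sala-i-Martin et al., 2004). Their coefficients may depend on the stage of development (Durlauf et al., 2001), and their errors may contain common shocks (Bai, 2009). Feng, Gao and Peng (2019), henceforth FGP, treat the three problems together. Their Theorem 3.3 gives consistent selection with a diverging number $p$ of regressors.

Their application retains 31 of 59 variables, so the case in which a fixed fraction of the variables matter is of direct interest. In that case, with $N\le T$, their Assumption 5.2 requires
$$p=O\big((NT)^{\mu/(\mu+1)}N^{-1/2}\big),\tag{1.1}$$
where $m^{-\mu/2}$ is the error of an $m$-term sieve. Their Assumption 2 adds bounds on sample eigenvalues, which restrict $p$ implicitly.

Two questions follow. The first is how far $p$ can grow when these conditions are dropped and any procedure is allowed. The second is whether the three problems are harder together than in pairs.

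We answer both for a family of Gaussian designs. The answers rest on the following mechanism. Many coefficient curves cannot all be estimated accurately. When the regressors share shocks, the estimation errors add up to new common components in the residual. These components mask some of the variation in a given regressor, and $r$ error factors can then imitate the $2r$ most informative directions that remain. Theorem 3.1 shows that no procedure avoids this loss. Theorem 3.2 gives a procedure that loses only logarithmic factors more. Corollary 4.1 exhibits a design in which the three problems together cost a power of $N$.

Section 2 sets out the model and discusses earlier work. Section 3 states the two bounds, Section 4 applies them, and Section 5 concludes. Appendix A contains the procedure, the preliminary lemmas and the proofs of the main results. Appendix B proves the lemmas.

## 2 A Varying Coefficient Panel with Many Relevant Regressors

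Stacking countries, the model of FGP is
$$y_t=\sum_{j=1}^p\beta_j(z_t)\circ x_{tj}+\Gamma f_t+\varepsilon_t\in\mathbb R^N,\qquad t=1,\dots,T.\tag{2.1}$$
Here $\circ$ is the entrywise product, functions of $z_t$ act entrywise, and $\Gamma$ is $N\times r$ with rows $\gamma_i'$. The relevant set is $\mathcal A^*=\{j:\beta_j\ne0\}$. We call variables $2,\dots,p$ the controls, and write $\theta_1=\int_0^1\beta_1$ for the average effect of variable 1.

### 2.1 Parameter Heterogeneity

We use the basis $h_0=1$, $h_{2k-1}(z)=\sqrt2\cos2\pi kz$, $h_{2k}(z)=\sqrt2\sin2\pi kz$. For odd $m$, let $H_m=(h_0,\dots,h_{m-1})'$, so that $|H_m(z)|^2=m$. Let $\Pi_m$ be the $L^2$ projection onto these functions. We consider two kinds of index.

- **Case I (idiosyncratic).** The $z_{it}$ are independent and uniform on $[0,1]$.
- **Case C (common).** All countries share one uniform index in each period.

### 2.2 Cross-Sectional Dependence

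Dependence enters through $\Gamma f_t$ and through the regressors. The controls have cross-sectional covariance $S$, and variable 1 has covariance $S_1$. Both may have eigenvalues of order $N$. The matrix $S_1$ may be singular, as it is for a world price multiplied by country exposures.

### 2.3 Related Studies

Klopp and Pensky (2015) obtain minimax rates for the whole coefficient vector of a sparse varying coefficient model. Gregory et al. (2016) and Yu et al. (2019) study single components of high-dimensional additive models. All three use independent observations. For panels with interactive effects, Rücker et al. (2026) and Chen et al. (2026) develop high-dimensional estimators, while Zhu (2019) and Armstrong et al. (2022) treat weak factors with few regressors. To our knowledge, no earlier lower bound shows how the number of coefficient curves interacts with cross-sectional dependence.

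Several ingredients are borrowed. Discarding $2r$ leading directions comes from the non-collinearity condition of Moon and Weidner (2015). Bounding factor bias by a spectral norm of the noise follows Armstrong et al. (2022). Gaussian priors are standard in dense regression (Dicker, 2016), as is the resemblance of an unlearnable signal to noise (Kong and Valiant, 2018). The loss of precision when a regressor and the error share exposures is familiar from Moulton (1986) and Adão et al. (2019). In those two papers the shared error component is assumed. Here it arises from the estimation problem, and we determine its size.

## 3 Limits of Estimation and Selection

Put $n=NT$ and $L=\log n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\preceq$ for the semidefinite order. The numbers $r\ge0$, $\mu\ge2$, $B>0$ and $c_0\in(0,1/2]$ are fixed. Throughout,
$$N\to\infty,\qquad N\le T,\qquad 2\le p\le n^2.$$

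**Assumption 1.**

1. The tuples $(x_t,z_t,f_t,\varepsilon_t)$ are i.i.d. over $t$. The three objects $z_t$, $\varepsilon_t$ and $(x_t,f_t)$ are independent, and $z_t$ follows Case I or Case C.
2. The vectors $x_{t1},\dots,x_{tp}$ are independent, with $x_{t1}\sim N(0,S_1)$ and $x_{tj}\sim N(0,S)$ for $j\ge2$. Both matrices are known and have unit diagonal, and $S\succeq c_0I$.
3. $\varepsilon_t\sim N(0,\Sigma)$ with $c_0I\preceq\Sigma\preceq c_0^{-1}I$.

**Assumption 2.**

1. For each $j$, $\|\beta_j\|_\infty\le B$ and $\|\beta_j-\Pi_m\beta_j\|_\infty\le Bm^{-\mu/2}$ for all odd $m$.
2. The loadings are nonrandom with $|\gamma_i|\le B$, and each coordinate of $f_t$ satisfies $E\exp(f_{ta}^2/4)\le2$.

Assumption 1 gives $Ex_{it}=0$ and $Ex_{it}x_{it}'=I_p$, with an independent index. It is a Gaussian version of the special case that FGP discuss after their Assumption 2, except that $f_t$ may depend on $x_t$ in any unknown way. The factors need not be strong. FGP state their approximation bound for the vector of curves. Because $p$ grows, we impose it on each curve, so that the total squared error is the term $p^*m^{-\mu}$ of their Assumption 5.2, where $p^*=|\mathcal A^*|$.

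For given $S$, $S_1$, $\Sigma$ and index case, let $\mathcal P$ be the set of laws satisfying both assumptions. For fixed $b\in(0,B/4]$, let $\mathcal P_b$ be the subset in which $\|\beta_j\|_{L^2}\ge b$ for all $j\in\mathcal A^*$. Constants may depend on $r,\mu,B,c_0$ and $b$, but not on the covariance matrices.

Define
$$m_*=\max\big\{1,\min(n^{1/(\mu+1)},\,n/p)\big\},\qquad \tau^2=p\,m_*^{-\mu},$$
$$V=\begin{cases}(1+\tau^2)I+(\tau^2/m_*)S&\text{in Case I},\\ I+\tau^2S&\text{in Case C}.\end{cases}$$
One can think of $m_*$ as the number of terms that can be learned per curve, $\tau^2$ as the heterogeneity left unresolved, and $V$ as the resulting residual covariance.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $V^{-1/2}S_1V^{-1/2}$. The effective number of countries and the associated rate are
$$N_*=\sum_{a>2r}\lambda_a,\qquad \rho=(TN_*)^{-1/2}\in(0,\infty].\tag{3.1}$$
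In both cases
$$V\succeq c_0(1+\tau^2)I,\qquad\text{so that}\qquad \rho^2\ge c_0(1+\tau^2)/n.\tag{3.2}$$

### 3.1 Lower Bound

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. There is a constant $A$ with the following properties.*

1. *Every estimator $\hat\theta_1$ satisfies*
$$\sup_{\mathcal P}\Pr\Big(|\hat\theta_1-\theta_1|\ge\tfrac12\min(B,\rho L^{-A})\Big)\ge\tfrac12-o(1).$$
2. *If $\rho\ge BL^A$, every selector $\hat{\mathcal A}$ satisfies $\sup_{\mathcal P_b}\Pr(\hat{\mathcal A}\ne\mathcal A^*)\ge\frac12-o(1)$.*

The bound holds for every pair $(S,S_1)$, not only for a least favourable one. It remains true when all controls are known to be relevant.

### 3.2 Upper Bound

**Theorem 3.2.** *Let Assumptions 1 and 2 hold. There is a constant $A$ such that the procedure of Section A.1 has the following properties.*

1. $\sup_{\mathcal P}\Pr(|\hat\theta_1-\theta_1|>L^A\rho)\to0$.
2. *If $\rho\le L^{-A}$, then $\sup_{\mathcal P_b}\Pr(\hat{\mathcal A}\ne\mathcal A^*)\to0$.*
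3. *If all $\beta_j$ are known to be constant and $p\le nL^{-6}$, both statements hold in that submodel with $V$ replaced by $I+(p/n)S$.*

The procedure uses only averages, medians, interpolation and eigenvalue decompositions. It does not estimate the factors, and removes their influence by trimming the eigenvalues of a cross-moment matrix.

Thus, up to logarithmic factors, $\min(1,\rho)$ is the minimax error for $\theta_1$, and selection is possible exactly when $TN_*$ is large.

## 4 The Cost of Integration

Consider the following *bloc design*. Divide the countries into $d\ge\max(2r,1)$ blocs of even size $w=N/d$. Let $J_{ii'}=1$ if $i$ and $i'$ are in the same bloc, and $J_{ii'}=0$ otherwise. Let $\sigma\in\{-1,1\}^N$ sum to zero within each bloc. Set
$$S=\tfrac12(I+J),\qquad S_1=\tfrac12(J+\sigma\sigma').$$
Each control is the sum of a regional and a national shock. Variable 1 is the sum of a regional shock and a world shock that affects countries with opposite signs.

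We say that the *selection frontier* is $\bar p$ if, for some constant $A$, uniformly consistent selection over $\mathcal P_b$ is possible for $p\le\bar pL^{-A}$ and impossible for $p\ge\bar pL^A$.

**Corollary 4.1.** *Let Assumptions 1 and 2 hold.*

1. *If $S_1\succeq c_0I$, the frontier is $NT$, for every $S$ and $r$.*
2. *In the bloc design with $r=0$, the frontier is $NT$.*
3. *In the bloc design with coefficients known to be constant, selection is possible for $p\le NT/L^6$, for every $r$.*
4. *In the bloc design with varying coefficients and $r\ge1$, the frontier is*
$$NT\,w^{-1/(\mu+2)}\ \text{ in Case I},\qquad NT\,w^{-1/(\mu+1)}\ \text{ in Case C}.$$

The table gives the orders for $N=T$, $\mu=2$ and a fixed number of blocs, omitting logarithms.

| Setting | Number of variables |
|---|---|
| Range (1.1) of FGP | $N^{5/6}$ |
| Heterogeneity, no error factors | $N^2$ |
| Error factors, no heterogeneity | at least $N^2$ |
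| Both, idiosyncratic index | $N^{7/4}$ |
| Both, common index | $N^{5/3}$ |

With a fixed number of blocs, the error factors used in the selection lower bound are strong. The loss is therefore not caused by weak factors.

Precision deteriorates long before selection fails. In Case C with $r\ge1$ and $p\le n^{\mu/(\mu+1)}$, formula (A.7) gives $\rho^2\asymp n^{-1}(1+wp\,n^{-\mu/(\mu+1)})$. In the setting of the table, root-$NT$ estimation of $\theta_1$ is thus impossible once $p$ exceeds $N^{1/3}$ by a sufficiently large power of $L$. This lies inside the range (1.1).

These results do not contradict FGP's Theorem 3.3, which takes its sample eigenvalue bounds as hypotheses. Such bounds are not automatic for orthonormal regressors. In the bloc design, about half of the squared length of each control lies in one space of dimension $dT$. The largest eigenvalue of the normalized Gram matrix is therefore at least of order $p/(dT)$. Our lower bound limits what follows from conditions on the distribution of the data. It does not limit what can be proved by assuming those eigenvalue bounds.

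## 5 Conclusion

For the designs studied here, selection is possible with polynomially more variables than (1.1) allows, and (3.1) locates the limit up to logarithms. If every regressor has idiosyncratic variation, that limit is $NT$. If one regressor is driven by shared shocks, heterogeneity and error factors can together lower the limit by a power of $N$, although neither does so alone.

The upper bound uses Gaussian regressors, known covariances and independent periods, none of which FGP assume. We have not determined the powers of the logarithms, or the frontier for indexes between Cases I and C.

## Appendix A

We write $a\lesssim a'$ if $a\le L^Ca'$ for some constant $C$ and all large $n$, and use the same notation in the semidefinite order. The symbol $\asymp$ hides constants only.

### A.1 Implementation

Let $R=\lceil3L\rceil$. Split the periods into $2R+1$ blocks, one for each round below. Split each block into $2\lceil20L\rceil+1$ groups of $T_1\asymp T/L^2$ periods. In every round, a statistic is computed on each group and the median is used. This is the usual median-of-means device.

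Start from $\hat\beta_j=0$. At any stage, write
$$\delta_j=\beta_j-\hat\beta_j,\quad\delta_{jk}=\int h_k\delta_j,\quad D^2=\sum_{j\ge2}\|\delta_j\|_\infty^2,\quad u_t=y_t-\sum_j\hat\beta_j(z_t)\circ x_{tj}.$$

For a control $j$ and a function $\varphi$, we estimate $\int\varphi\delta_j$ by the group average of
$$U_t(j,\varphi)=N^{-1}x_{tj}'S^{-1}\{\varphi(z_t)\circ u_t\}.$$

For variable 1, choose $q>2r$ to maximize $q\lambda_q$. Then
$$N_*\le q\lambda_q\sum_{a\le N}a^{-1}\le(1+L)\,q\lambda_q.\tag{A.1}$$
Let $v_a$ be orthonormal eigenvectors of $V^{-1/2}S_1V^{-1/2}$. Let $P$ have rows $\lambda_a^{-1/2}v_a'V^{-1/2}$ for $a\le q$. Then $\zeta_t=Px_{t1}\sim N(0,I_q)$ and $PVP'\preceq\lambda_q^{-1}I$. On each group form
$$G_k=T_1^{-1}\sum_tP\{h_k(z_t)\circ u_t\}\zeta_t'.$$
We estimate $\delta_{1k}$ by $\operatorname{tm}(G_k)$. This is the mean of the eigenvalues of $(G_k+G_k')/2$ after deleting the $r$ largest and the $r$ smallest.

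Fix an odd $k_0$ with $Bk_0^{-\mu/2}\le b/2$. The constants $A_1$ and $A_2$ are chosen in the proof of Theorem 3.2. If $\rho>L^{-A_1}$, return $\hat\theta_1=0$. Otherwise proceed as follows.

**Step 1 ($R$ rounds).** Let $m$ be the largest odd integer not exceeding $m_*L^{-6}$. Put $\varphi_a(z)=H_m(a/m)'H_m(z)$ for $a=1,\dots,m$. For each $j\ge2$, estimate $\int\varphi_a\delta_j=(\Pi_m\delta_j)(a/m)$. Add the trigonometric interpolant of these $m$ values to $\hat\beta_j$.

**Step 2 (one round).** For $j\ge2$ and $k<k_0$, estimate $\delta_{jk}$ and add the estimate times $h_k$ to $\hat\beta_j$.

**Step 3 ($R$ rounds).** For $k<m_1$, estimate $\delta_{1k}$ and add the estimate times $h_k$ to $\hat\beta_1$. In Case I, $m_1=k_0$. In Case C, $m_1$ is the largest odd integer not exceeding $\sqrt T/(3L^{A_2})$.

Return $\hat\theta_1=\int\hat\beta_1$ and $\hat{\mathcal A}=\{j:\|\Pi_{k_0}\hat\beta_j\|_{L^2}>b/4\}$.

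### A.2 Proofs

We first state four lemmas. In Lemmas A.3 and A.4 the current estimates are fixed, which amounts to conditioning on earlier blocks.

**Lemma A.1** (Tropp, 2016, Theorem I). *Let $Z=\sum_iZ_i$ be a sum of independent centred $s\times s$ random matrices. Put $v=\max(\|EZZ'\|,\|EZ'Z\|)$. For an absolute constant $C$,*
$$E\|Z\|^2\le C\,v\log(2s)+C\log^2(2s)\,E\max_i\|Z_i\|^2.$$

**Lemma A.2.** *Let $G=cI_q+\Lambda+\Xi$, where $\operatorname{rank}\Lambda\le r$ and $q>2r$. Then*
$$|\operatorname{tm}(G)-c|\le\frac{|\operatorname{tr}\Xi|+2r\|\Xi\|}{q-2r}.$$

**Lemma A.3.** *Suppose $\|\delta_1\|_\infty\le B$. There are numbers $\alpha_j$, not depending on $\varphi$ or $\delta$, such that $\sum_{j\ge2}\alpha_j^2\le C/N$ and*
$$EU_t(j,\varphi)=\int\varphi\delta_j+\alpha_j\int\varphi,\qquad \operatorname{Var}U_t(j,\varphi)\le C\|\varphi\|_{L^2}^2\Big(\frac{1+D^2}N+\|\delta_j\|_\infty^2\Big).$$

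**Lemma A.4.** *Suppose $D^2\lesssim\tau^2+1/N$. In Case I suppose also that $\|\delta_1\|_\infty\le C$ and*
$$\sum_{j\ge2}\delta_{jk}^2\lesssim(1+\tau^2)/N+\tau^2/m_*.\tag{A.2}$$
*Put $\bar g=|\delta_{1k}|$ in Case I and $\bar g=\|\delta_1\|_\infty$ in Case C. Then*
$$E|\operatorname{tm}(G_k)-\delta_{1k}|^2\lesssim\rho^2+\bar g^2/T.$$

**Proof of Theorem 3.1.** Let $0<\eta\le\min(B,\rho L^{-A})$. We construct two priors on $\mathcal P$, one with $\beta_1\equiv0$ and one with $\beta_1\equiv\eta$. Under both, $\beta_j\ge B/4$ for all $j\ge2$. We show that the resulting laws of the data are at total variation distance $o(1)$. Part 1 then follows by taking the largest admissible $\eta$, and part 2 by taking $\eta=b$.

*The controls.* Let $m$ be the smallest odd integer with $m\ge m_*L^4$, and put $\kappa=m^{-(\mu+1)}L^{-2}$. Under both hypotheses draw
$$\beta_j=B/2+\sqrt\kappa\,\omega_j'H_m,\qquad\omega_j\sim N(0,I_m)\text{ independently},\quad j\ge2.$$
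For $m'=0$ and for odd $m'<m$, the sum $\sum_{k=m'}^{m-1}\omega_{jk}h_k$ has pointwise variance at most $m$. By Bernstein's inequality for trigonometric polynomials, its supremum norm is at most twice its maximum absolute value on $4m$ equispaced points. A Gaussian union bound shows that all these norms are at most $C\sqrt{mL}$ with probability $1-o(1)$.

Now $C\sqrt{\kappa mL}\le(B/4)m^{-\mu/2}$ for large $n$. On this event, therefore, Assumption 2.1 holds and $\beta_j\ge B/4$. Conditioning on the event changes each law by $o(1)$, so we may compute with the Gaussian prior.

*The factors.* Write $S_1^{1/2}V^{-1}S_1^{1/2}=\sum_a\lambda_ao_ao_a'$ with orthonormal $o_a$, and put $s_a=S_1^{1/2}o_a$. Then $\sum_as_as_a'=S_1$ and $s_a'V^{-1}s_a=\lambda_a$. Represent $x_{t1}=\sum_as_a\xi_{ta}$ with independent standard normal $\xi_{ta}$. The two hypotheses are
$$H_0:\ \beta_1\equiv0,\quad\Gamma f_t=\eta\sum_{a\le r}s_a\xi_{ta};\qquad H_1:\ \beta_1\equiv\eta,\quad\Gamma f_t=-\eta\sum_{r<a\le2r}s_a\xi_{ta}.$$
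The factors are the displayed $\xi_{ta}$. Since $\sum_as_{ai}^2=1$, we have $|\gamma_i|\le\eta\le B$, and Assumption 2.2 holds.

Reveal $\xi$ along with $(x,z)$. Their joint law is the same under both hypotheses. Given them, the stacked outcome is Gaussian. The two means differ by $\eta e$, where $e_t=\sum_{a>2r}s_a\xi_{ta}$. The common covariance is
$$W=I_T\otimes\Sigma+\kappa\sum_{j\ge2}\mathcal Z_j\mathcal Z_j',$$
where $\mathcal Z_j$ is the $n\times m$ matrix with rows $x_{itj}H_m(z_{it})'$.

*The mean of $W$.* The matrix $\bar W=E[W\mid z]$ is block diagonal, with blocks
$$\Sigma+\kappa(p-1)\,S\circ K_t,\qquad (K_t)_{ii'}=H_m(z_{it})'H_m(z_{i't}).$$
In Case C, $S\circ K_t=mS$. In Case I, we have $K_t\succeq\mathbf 1\mathbf 1'$ and $S\succeq c_0I$. The Schur product theorem then gives both $S\circ K_t\succeq S$ and $S\circ K_t\succeq c_0mI$. Since $\kappa p\gtrsim\tau^2/m_*$ and $\kappa pm\gtrsim\tau^2$, in both cases
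$$\bar W\gtrsim I_T\otimes V,\qquad\bar W\succeq\tfrac{c_0}2(1+\kappa pm)I.\tag{A.3}$$

*Concentration of $W$.* The matrix $n^{-1}\sum_{i,t}H_m(z_{it})H_m(z_{it})'$ is an average of at least $T$ i.i.d. matrices with mean $I$ and norm $m$. Also $m\le 2T^{2/3}L^4$, because $\mu\ge2$ and $N\le T$. By Lemma A.1, this average has norm at most 2 with probability $1-o(1)$. Fix such a $z$.

Put $M_j=\kappa\bar W^{-1/2}\mathcal Z_j\mathcal Z_j'\bar W^{-1/2}$ and $\chi_j=\max_{i,t}x_{itj}^2$. The $M_j$ are independent and positive semidefinite, and $\sum_jEM_j\preceq I$. By (A.3),
$$\|M_j\|\le C\chi_j\min\{\kappa n,\ n/(pm)\}\le C\chi_jL^{-4}.$$
The last step holds because either $m_*=n^{1/(\mu+1)}$ or $m_*\ge n/p$. It follows that
$$M_j^2\preceq CL^{-3}M_j+C\chi_j^2\,\mathbf 1\{\chi_j>40L\}\,I.$$
The second term has expectation $O(n^{-9})$, so $\|\sum_jEM_j^2\|\le CL^{-3}$. Moreover $E\max_j\|M_j\|^2\le CL^{-6}$. Lemma A.1 gives $E\|\sum_j(M_j-EM_j)\|^2\le CL^{-2}$. Hence, with probability $1-o(1)$,
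$$W\succeq\bar W/2\succeq L^{-A_0}I_T\otimes V$$
for a constant $A_0$.

*Conclusion.* By Pinsker's inequality, the conditional total variation distance is at most $\frac\eta2(e'W^{-1}e)^{1/2}$. Also $E\sum_te_t'V^{-1}e_t=TN_*=\rho^{-2}$. The unconditional distance is therefore at most $o(1)+\eta L^{A_0/2}/\rho$. This is $o(1)$ for $A=A_0/2+1$. ∎

**Proof of Theorem 3.2.** If $\rho>L^{-A_1}$, the zero estimator has error at most $B\le L^{A_1+1}\rho$. So assume $\rho\le L^{-A_1}$. None of the hidden powers of $L$ below depends on $A_1$.

If $m_*\ge n/p$, then $m_*^{-(\mu+1)}\le\tau^2/n\le\rho^2/c_0$ by (3.2). Otherwise $m_*=n^{1/(\mu+1)}$. For large $A_1$ we thus have $m_*\ge L^7$, and the definition of $m_*$ gives
$$m_*p\le n,\qquad m_*p/n\le\tau^2,\qquad m_*\le T^{2/3}.\tag{A.4}$$

By Chebyshev's inequality, each group statistic lies within twice its root mean square deviation from its centre with probability at least $3/4$. The centre is the expectation in Lemma A.3, and $\delta_{1k}$ in Lemma A.4. By Hoeffding's inequality, the median does so with probability at least $1-n^{-5}$. Fewer than $n^4$ medians are computed, so we may assume that all of them satisfy this bound.

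*Step 1.* We have $\|\varphi_a\|_{L^2}^2=m$ and $\int\varphi_a=1$. Trigonometric interpolation at $m$ equispaced nodes has supremum-norm operator norm at most $C\log(m+1)$ (Zygmund, 1959, Chapter X). By Lemma A.3, the error $\delta_j^+$ after a round satisfies
$$\|\delta_j^+\|_\infty\le Bm^{-\mu/2}+|\alpha_j|+CL^2\Big\{\sqrt{\frac{m(1+D^2)}n}+\sqrt{\frac mT}\,\|\delta_j\|_\infty\Big\}.\tag{A.5}$$
Here $L^2\sqrt{mp/n}\le L^{-1}$ and $L^2\sqrt{m/T}=o(1)$.

If $\max_j\|\delta_j\|_\infty\le2B$, then $D\le2B\sqrt p$, and (A.5) gives $\max_j\|\delta_j^+\|_\infty\le B+o(1)$. So the bound $2B$ holds in every round. Taking the Euclidean norm of (A.5) over $j$ and using (A.4) gives
$$D^+\le D/2+L^C(\tau+N^{-1/2}).$$
Initially $D\le Bn$, and $2^{-R}\le n^{-2}$. Step 1 therefore ends with $D^2\lesssim\tau^2+1/N$.

*Step 2.* For $k<k_0$, Lemma A.3 gives
$$|\delta_{jk}^+|\le|\alpha_j|+CL\Big\{\sqrt{(1+D^2)/n}+\|\delta_j\|_\infty/\sqrt T\Big\}.\tag{A.6}$$
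By (A.4), $p(1+\tau^2)/n\le2\tau^2/m_*$. Squaring (A.6), summing over $j$ and using $N\le T$ yields (A.2).

Only $k_0$ coefficients per curve have changed, so the bound $D^2\lesssim\tau^2+1/N$ persists. By (3.2) and (A.6), we also have
$$\max_{j\ge2,\ k<k_0}|\delta_{jk}^+|\le CN^{-1/2}+L^C(\rho+T^{-1/2}),$$
which tends to zero for large $A_1$.

*Step 3.* Lemma A.4 gives a constant $A_2$ such that, after a round,
$$|\delta_{1k}^+|\le L^{A_2}(\rho+\bar g/\sqrt T),\qquad k<m_1.$$
Take $A_1>A_2$.

In Case I this implies $|\delta_{1k}^+|\le L^{A_2}\rho+|\delta_{1k}|/2$. Thus $|\delta_{1k}|\le B$ and $\|\delta_1\|_\infty\le B(1+\sqrt2k_0)$ in all rounds, so the lemma continues to apply. After $R$ rounds, $|\delta_{1k}|\lesssim\rho$.

In Case C, the choice of $m_1$ gives
$$\|\delta_1^+\|_\infty\le Bm_1^{-\mu/2}+\tfrac12\big(\sqrt T\rho+\|\delta_1\|_\infty\big).$$
Since $\mu\ge2$ and $\rho\ge\sqrt{c_0}/T$, we have $m_1^{-\mu/2}\lesssim T^{-1/2}\lesssim\sqrt T\rho$. So $\|\delta_1\|_\infty\lesssim\sqrt T\rho$ after $R-1$ rounds, and the last round gives $|\delta_{1k}|\lesssim\rho$.

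Taking $k=0$ proves part 1. For large $A_1$ we have also shown that $\max_j\|\Pi_{k_0}\delta_j\|_{L^2}\to0$. A relevant variable has $\|\Pi_{k_0}\beta_j\|_{L^2}\ge b/2$, and an irrelevant one has $\Pi_{k_0}\beta_j=0$. This proves part 2.

For part 3 the index plays no role, so we use the procedure for Case C with $m=m_*=k_0=m_1=1$ and $\tau^2=p/n$. The truncation terms $Bm^{-\mu/2}$ and $Bm_1^{-\mu/2}$ are now absent. The inequalities (3.2), (A.4) and $mp/n\le L^{-6}$ still hold, so Steps 1–3 apply unchanged. ∎

**Proof of Corollary 4.1.** There are three ranges of $p$:

- If $p\le n^{\mu/(\mu+1)}$, then $\tau^2\le1$.
- If $n^{\mu/(\mu+1)}\le p\le n$, then $m_*=n/p$ and $\tau^2/n=(p/n)^{\mu+1}$.
- If $p\ge n$, then $m_*=1$ and $\tau^2=p$.

By the two theorems, $\rho^2\asymp(1+\tau^2)/n$ therefore implies that the frontier is $n$.

(1) Since $\operatorname{tr}V\le2N(1+\tau^2)$, at least $N/2$ eigenvalues of $V$ are at most $4(1+\tau^2)$. Hence $N_*\ge c_0(N/2-2r)/\{4(1+\tau^2)\}$. Together with (3.2), this gives $\rho^2\asymp(1+\tau^2)/n$.

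(2) In the bloc design, $S$ and $S_1$ commute. On $\sigma$ their eigenvalues are $1/2$ and $N/2$. On the $d$ bloc indicators they are $(1+w)/2$ and $w/2$. On the orthogonal complement of these vectors, $S_1$ vanishes. Thus $\lambda_1\asymp N/(1+\tau^2)$, with eigenvector $\sigma$. For $r=0$ this gives $\rho^2\asymp(1+\tau^2)/n$.

(4) For $r\ge1$, the sum $N_*$ consists of $d+1-2r\asymp d$ bloc eigenvalues. Therefore
$$\rho^2\asymp\frac{1+\tau^2+w\tau^2/m_*}n\ \text{ in Case I},\qquad\rho^2\asymp\frac{1+w\tau^2}n\ \text{ in Case C}.\tag{A.7}$$
In the first range of $p$, both expressions are $O(1/T)$. In the second, they are of order $(p/n)^{\mu+1}+w(p/n)^{\mu+2}$ and $w(p/n)^{\mu+1}$ respectively. In the third, both are of order $wp/n$. The stated frontiers follow from the two theorems.

(3) With $V=I+(p/n)S$, the same calculation gives $\rho^2\le C(1+wp/n)/n=O(1/T)$. Apply part 3 of Theorem 3.2. ∎

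## Appendix B

**Proof of Lemma A.2.** Let $\Lambda_s$ and $\Xi_s$ be the symmetric parts of $\Lambda$ and $\Xi$. Write $e_a(\cdot)$ for the $a$th largest eigenvalue. The quadratic form of $\Lambda_s$ vanishes on $\ker\Lambda$, which has codimension at most $r$. By the Courant–Fischer theorem,
$$e_{a+r}(\Xi_s)\le e_a(\Lambda_s+\Xi_s)\le e_{a-r}(\Xi_s),\qquad r<a\le q-r.$$
Sum over these $a$. Each outer sum omits $2r$ eigenvalues of $\Xi_s$, so it lies within $2r\|\Xi\|$ of $\operatorname{tr}\Xi$. ∎

**Proof of Lemma A.3.** Drop the subscript $t$. Put $\tilde x_j=S^{-1}x_j$, whose covariance is $S^{-1}\preceq I/c_0$. We split $NU$ into three terms.

*Other regressors and errors.* The vector $v=\varphi(z)\circ\{\sum_{l\ne j}\delta_l(z)\circ x_l+\varepsilon\}$ is independent of $\tilde x_j$. Thus $E\tilde x_j'v=0$ and
$$E(\tilde x_j'v)^2\le E|v|^2/c_0\le CN\|\varphi\|_{L^2}^2(1+D^2).$$

*Own term.* This is $x_j'S^{-1}Qx_j$, where $Q=\operatorname{diag}\{\varphi(z_i)\delta_j(z_i)\}$. Given $z$, its mean is $\operatorname{tr}Q$. Its conditional variance is at most
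$$2\|S^{-1/2}QS^{1/2}\|_F^2\le\frac2{c_0}\sum_iQ_{ii}^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. The expectation of the right side is at most $CN\|\varphi\|_{L^2}^2\|\delta_j\|_\infty^2$. Furthermore, $\operatorname{tr}Q/N$ has mean $\int\varphi\delta_j$ and variance at most $\|\varphi\|_{L^2}^2\|\delta_j\|_\infty^2$.

*Factor term.* This is $f'\Gamma'\{\varphi(z)\circ\tilde x_j\}$. Given $z$, the vector $\Gamma'\{\varphi(z)\circ\tilde x_j\}$ is centred Gaussian with second moment at most $B^2\sum_i\varphi(z_i)^2/c_0$. By the Cauchy–Schwarz inequality and $E|f|^4\le C$, the term has second moment at most $CN\|\varphi\|_{L^2}^2$. Its mean is $N\alpha_j\int\varphi$, where $\alpha_j=E[f'\Gamma'\tilde x_j]/N$.

For each column $\Gamma_a$, the variables $\Gamma_a'\tilde x_j$, $j\ge2$, are orthogonal and have variance at most $NB^2/c_0$. Bessel's inequality gives $\sum_j(E[f_a\Gamma_a'\tilde x_j])^2\le CN$. Summing over the $r$ columns gives $\sum_j\alpha_j^2\le C/N$. ∎

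**Proof of Lemma A.4.** Put $\varphi=h_k$ and $c=\delta_{1k}$, and let
$$\nu_t^0=\varphi(z_t)\circ\Big\{\sum_{j\ge2}\delta_j(z_t)\circ x_{tj}+\varepsilon_t\Big\}.$$
We write $\varphi(z_t)\circ u_t=g_tx_{t1}+\Gamma\tilde f_t+\nu_t$ as follows. In Case C, where the index is a scalar, take
$$g_t=\varphi(z_t)\delta_1(z_t),\qquad\tilde f_t=\varphi(z_t)f_t,\qquad\nu_t=\nu_t^0.$$
In Case I take $g_t=c$, $\tilde f_t=f_t\int\varphi$, and
$$\nu_t=\nu_t^0+\{(\varphi\delta_1)(z_t)-c\}\circ x_{t1}+\Big\{\varphi(z_t)-\int\varphi\Big\}\circ\Gamma f_t.$$
In both cases $E[\nu_t\mid x_{t1}]=0$. Also $g_t$ is independent of $\zeta_t$, has mean $c$, and satisfies $|g_t|\le\sqrt2\,\bar g$.

Thus $G_k=cI+\Lambda+\Xi_1+\Xi_2$, where $\Lambda=P\Gamma\,T_1^{-1}\sum_t\tilde f_t\zeta_t'$ has rank at most $r$, and
$$\Xi_1=T_1^{-1}\sum_tP\nu_t\zeta_t',\qquad\Xi_2=T_1^{-1}\sum_t(g_t\zeta_t\zeta_t'-cI).$$
Both sums have independent centred terms.

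*The term $\Xi_2$.* Both $E\|\Xi_2\|_F^2$ and $E(\operatorname{tr}\Xi_2)^2$ are at most $2\bar g^2E|\zeta_t|^4/T_1\lesssim q^2\bar g^2/T$.

*The covariance of $\nu_t$.* The vector $\nu_t^0$ is independent of $x_{t1}$. Its covariance is at most
$$2D^2S+CI\ \text{ in Case C},\qquad\Big(\sum_{j\ge2}\delta_{jk}^2\Big)S+(2D^2+C)I\ \text{ in Case I}.$$
The second bound uses the independence of $z_{it}$ across $i$. Since $S\preceq NI$, the hypotheses of the lemma make both matrices $\lesssim V$.

Given $x_{t1}$, the two further terms in Case I have diagonal second-moment matrices. Their entries are at most $Cx_{it1}^2$ and $CE[|f_t|^2\mid x_{t1}]$ respectively. Hence
$$E[\nu_t\nu_t'\mid x_{t1}]\lesssim\psi_tV,\qquad\psi_t=1+\max_ix_{it1}^2+E[|f_t|^2\mid x_{t1}],$$
and $E\psi_t^2\lesssim1$.

*The term $\Xi_1$.* Use $PVP'\preceq\lambda_q^{-1}I$, the Cauchy–Schwarz inequality and Gaussian moments of $\zeta_t$. Each of
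$$\big\|E[|\zeta_t|^2P\nu_t\nu_t'P']\big\|,\qquad\big\|E[|P\nu_t|^2\zeta_t\zeta_t']\big\|,\qquad E(\zeta_t'P\nu_t)^2$$
is then $\lesssim q/\lambda_q$.

By (3.2), $|P\nu_t|^2\le|\nu_t|^2/\{c_0\lambda_q(1+\tau^2)\}$. Each entry of $\nu_t$ has sub-Gaussian norm at most $C(1+D)\lesssim1+\tau$. Therefore
$$E\max_t\|P\nu_t\zeta_t'\|^2\lesssim Nq/\lambda_q.$$
Lemma A.1 and $N\le T$ now give $E\|\Xi_1\|^2\lesssim q/(\lambda_qT)$. Independence over $t$ gives the same bound for $E(\operatorname{tr}\Xi_1)^2$.

Finally, $q-2r\ge q/(2r+1)$. Lemma A.2 and (A.1) yield
$$E|\operatorname{tm}(G_k)-c|^2\lesssim\frac1{q\lambda_qT}+\frac{\bar g^2}T\lesssim\rho^2+\frac{\bar g^2}T.\qquad∎$$
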